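# On the information structures that guarantee the existence of solutions to stochastic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evgrafov and Patriksson [Journal of Optimization Theory and Applications, Vol. 121, pp. 65–76, 2004] gave an existence theorem for stochastic mathematical programs with equilibrium constraints (SMPEC) whose lower-level problem is solved separately in each scenario. We extend it to finitely or countably many partially informed followers, whose equilibrium conditions contain conditional expectations. Suppose that follower $i$ observes a common discrete-time filtration up to a random time $\tau_i\ge i$, which is known to that follower but need not be a stopping time. We prove that every feasible problem satisfying closedness, continuity, coercivity and growth assumptions then has an optimal solution. The objective may be nonconvex, the lower-level problem nonmonotone, and the data merely measurable in the scenario. When the followers' σ-algebras are countably generated, we also prove the converse. Every other information structure carries a feasible problem, with an affine variational inequality on boxes and a bounded quadratic objective, whose infimum is not attained.

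**Keywords:** Equilibrium constraints, stochastic programming, existence of solutions, information structures, multistage variational inequalities.

## 1 Introduction

In many hierarchical decision processes the followers must act before the uncertainty is resolved, and they do not all know the same things. The SMPEC model of Ref. 1 assumes instead that the lower level sees the whole scenario. Its existence theory on a general probability space is due to Evgrafov and Patriksson (Ref. 2, Theorem 3.1); for stability and optimality conditions see Refs. 3, 4. We remove the assumption of full information and determine how far it can be removed.

Let $(\Omega,\mathfrak S,\mathrm P)$ be a complete probability space. All its sub-σ-algebras are taken to contain the null sets. The set of followers is $I=\{1,\dots,N\}$ or $I=\{1,2,\dots\}$, and an *information structure* is a family $\mathcal G=(\mathcal G_i)_{i\in I}$ of sub-σ-algebras. We write $y=(x,\xi,z)$, where $x\in\mathbb R^{m_0}$, $\xi\in\prod_i\mathbb R^{m_i}$ and $z\in\prod_i\mathbb R^{d_i}$, and we use the product topology. The problem is to choose a deterministic $x$ and random $\xi,z$ solving

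$$
\begin{aligned}
\min\ & \mathrm E[f(y(\omega),\omega)]\\
\text{s.t. }&\begin{cases}
y(\omega)\in\mathcal Z(\omega),\quad \xi(\omega)\in\mathcal S(x,z(\omega),\omega), & \text{P-a.s.},\\
\xi_i\text{ is }\mathcal G_i\text{-measurable},\quad z_i=\mathrm E[g_i(y(\cdot),\cdot)\mid\mathcal G_i], & i\in I.
\end{cases}
\end{aligned}
\qquad(\mathrm{SMPEC}-\mathcal G)
$$

Integrability of $g_i(y(\cdot),\cdot)$ is part of the constraints. The set $\mathcal Z(\omega)$ describes the joint upper-level constraints, and

$$
\mathcal S(x,z,\omega):=\{\,\xi\mid -T_i(x,\xi,z,\omega)\in N_{\mathcal Y_i(x,\omega)}(\xi_i),\ i\in I\,\},
$$

where $N_{\mathcal Y_i(x,\omega)}$ is the normal cone mapping of a closed convex set $\mathcal Y_i(x,\omega)\subset\mathbb R^{m_i}$.

With one follower, $\mathcal G_1=\mathfrak S$ and no variables $z$, this is the problem of Ref. 2. With $T_i=z_i$, the lower level has the form of the first-order conditions of a Bayesian game. If in addition the $\mathcal G_i$ increase, it is a multistage stochastic variational inequality (Ref. 5). Components of $\xi_i$ on which $T_i$ vanishes can represent recourse decisions of the leader.

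Given a filtration $(\mathcal H_t)_{t\ge1}$ and any random variable $\tau:\Omega\to\{1,2,\dots\}$, put

$$
\mathcal H_\tau:=\{\,A\mid\text{for each }t\text{ there is }A_t\in\mathcal H_t\text{ with }A\cap\{\tau=t\}=A_t\cap\{\tau=t\}\,\}.
$$

**Definition 1.1.** The structure $\mathcal G$ is *chronological* if there are a filtration $(\mathcal H_t)$ and finite integer-valued random variables $\tau_i\ge i$ such that $\mathcal G_i=\mathcal H_{\tau_i}$ for all $i\in I$.

Thus each follower reads an initial segment of one common record and knows the length of that segment. Since the $\tau_i$ need not be stopping times, the $\mathcal G_i$ need not be nested. For finite $I$ the condition $\tau_i\ge i$ is no restriction, because the filtration can be shifted. Theorem 3.1 states that, under assumptions (A1)–(A4) below, solutions exist on every chronological structure. It also states that no other countably generated structure guarantees existence for all such problems.

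The closest existence results that we know are the following. Nonconvex multistage programs are treated by dynamic programming in Refs. 6, 7, the latter under recession conditions in place of level boundedness. There the information is nested and the constraints are pointwise, so equilibrium conditions with conditional expectations are not covered. Ref. 8 gives sufficient conditions for team problems, which have no equilibrium constraints. For Bayesian games, nested information is studied in Ref. 9. Hellman and Levy (Ref. 10) prove that equilibria exist for purely atomic types when the common knowledge relation is smooth, and give a converse in which the type space may be chosen. He and Sun (Ref. 11) characterize the existence of pure equilibria in a framework with densities. Those papers concern the existence of some equilibrium. We optimize over the equilibria, and our converse applies to a given structure, with no assumption on atoms or densities.

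Section 2 establishes a closure property of the feasible set. Section 3 contains the main theorem and the proof of existence, and Section 4 proves the converse. Section 5 treats stochastic Stackelberg games.

## 2 Feasibility

Let $\mathcal F(\omega):=\{\,y\in\mathcal Z(\omega)\mid\xi\in\mathcal S(x,z,\omega)\,\}$. We use the following assumptions.

**(A1)** The mappings $f$ and $g_i$, with values in $\mathbb R$ and $\mathbb R^{d_i}$, are jointly measurable. For almost every $\omega$, the set $\mathcal F(\omega)$ is closed, and relative to it $f(\cdot,\omega)$ is lower semicontinuous and each $g_i(\cdot,\omega)$ is continuous.

**(A2)** On $\mathcal F(\omega)$, $f$ is bounded below by an integrable function of $\omega$. For almost every $\omega$ and all $i$ and $r$, the component $\xi_i$ is bounded on $\{\,y\in\mathcal F(\omega)\mid |x|\le r,\ f(y,\omega)\le r\,\}$.

**(A3)** For all $i$, $r$ and $\varepsilon>0$ there is an integrable $\gamma$ such that, for almost every $\omega$, we have $|g_i(y,\omega)|\le\gamma(\omega)+\varepsilon|f(y,\omega)|$ whenever $y\in\mathcal F(\omega)$ and $|x|\le r$.

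The proof in Ref. 2 takes a limit point of a minimizing sequence in each scenario and then re-optimizes scenario by scenario. Here that would destroy the equations for $z$. We keep the idea of scenario-wise limit points, but choose them so that conditional expectations are preserved.

A *$\mathcal B$-subsequence* is a strictly increasing sequence $\kappa=(\kappa(j))_{j\ge1}$ of $\mathcal B$-measurable random indices. An almost surely bounded sequence of $\mathcal B$-measurable vectors converges along some $\mathcal B$-subsequence (Ref. 15). Hence so does any $\mathcal B$-measurable sequence in $[-\infty,\infty]^m$. We also need a conditional form of Artstein's Fatou lemma (Ref. 12), namely Theorem 2 of Ref. 13 for the cone $\{0\}\times\mathbb R_+$.

**Theorem 2.1 (Conditional Fatou lemma).** *Let $\mathcal A\subset\mathcal B$ be σ-algebras. Let $(M^k,C^k)$ be $\mathcal B$-measurable vectors in $\mathbb R^d\times\mathbb R_+$, conditionally integrable given $\mathcal A$. Suppose that, almost surely, $\mathrm E[(M^k,C^k)\mid\mathcal A]$ has a finite limit $(M,C)$ and*

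$$
\lim_{r\to\infty}\sup_k\mathrm E\big[|M^k|\,1_{\{|M^k|\ge r\}}\mid\mathcal A\big]=0.\tag{1}
$$

*Then, along some $\mathcal B$-subsequence, $(M^k,C^k)$ converges a.s. to a conditionally integrable $(M',C')$ with $\mathrm E[M'\mid\mathcal A]=M$ and $\mathrm E[C'\mid\mathcal A]\le C$.*

**Remark 2.1.** Given the other hypotheses, (1) holds if for each $\varepsilon>0$ there is an integrable $\gamma\ge0$ with $|M^k|\le\gamma+\varepsilon C^k$ for all $k$. Indeed, we then have $|M^k|1_{\{|M^k|\ge r\}}\le2\gamma1_{\{2\gamma\ge r\}}+2\varepsilon C^k$, while $\sup_k\mathrm E[C^k\mid\mathcal A]<\infty$ a.s.

We apply this theorem one stage at a time, a device also used for von Neumann–Gale systems (cf. Ref. 14).

**Proposition 2.1 (Lower closure).** *Let $\mathcal G$ be chronological and assume (A1)–(A3). Let $y^k$ be feasible points with $x^k\to\bar x$ and $\mathrm E[f(y^k)]\to v<\infty$. Then there is a feasible point $\bar y=(\bar x,\bar\xi,\bar z)$ with $\mathrm E[f(\bar y)]\le v$, such that $\bar y(\omega)$ is almost surely a limit point of $\{y^k(\omega)\}$.*

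*Proof.* Subtracting the lower bound in (A2), we may assume that $f\ge0$ on $\mathcal F(\omega)$. We may also assume that each $c^k:=f(y^k)$ is integrable. Let $\mathcal H_0$ be the trivial σ-algebra.

By the definition of $\mathcal H_{\tau_i}$, there are $\mathcal H_s$-measurable vectors $u^k_{is}$ with $\xi_i^k=u_{is}^k$ on $\{\tau_i=s\}$. The variable $p_{is}:=\mathrm P(\tau_i=s\mid\mathcal H_s)$ is a.s. positive on this event, and every integrable $\phi$ satisfies

$$
\mathrm E[\phi\mid\mathcal G_i]=\mathrm E[\phi1_{\{\tau_i=s\}}\mid\mathcal H_s]/p_{is}\quad\text{on }\{\tau_i=s\}.\tag{2}
$$

Only followers $i\le s$ can have $\tau_i=s$. Define the finite-dimensional vectors

$$
\psi_s^k:=\big(g_i(y^k)1_{\{\tau_i=s\}}\big)_{i\in I,\,i\le s},\qquad
M_{s,t}^k:=\mathrm E[\psi_s^k\mid\mathcal H_t]\quad(1\le s\le t),
$$

and put $C_t^k:=\mathrm E[c^k\mid\mathcal H_t]$. By (A3) there are integrable $\gamma_{s,\varepsilon}\ge0$ such that

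$$
|\psi_s^k|\le\gamma_{s,\varepsilon}+\varepsilon c^k,\qquad |M^k_{s,t}|\le\mathrm E[\gamma_{s,\varepsilon}\mid\mathcal H_t]+\varepsilon C_t^k.\tag{3}
$$

*Step 1: subsequences.* We construct $\mathcal H_t$-subsequences $\kappa_t$, each extracted from the preceding one. Along $\kappa_t$, the variables $C_t^k$ and $M^k_{s,t}$, $s\le t$, will have finite limits $C_t$ and $M_{s,t}$, and the $u_{it}^k$, $i\le t$, will have limits $u_{it}\in[-\infty,\infty]^{m_i}$. Moreover,

$$
\mathrm E[C_{t+1}\mid\mathcal H_t]\le C_t,\qquad \mathrm E[M_{s,t+1}\mid\mathcal H_t]=M_{s,t}\quad(s\le t).\tag{4}
$$

Start with $\kappa_0(j)=j$ and $C_0=v$. Given $\kappa_t$, consider the vectors $((M^k_{s,t+1})_{s\le t},C^k_{t+1})$ at $k=\kappa_t(j)$. These indices are $\mathcal H_t$-measurable, so the conditional expectations given $\mathcal H_t$ are $((M^k_{s,t})_{s\le t},C^k_t)$ at the same indices, and they converge. By (3) and Remark 2.1, Theorem 2.1 gives a further $\mathcal H_{t+1}$-subsequence whose limits satisfy (4). Along it, $M^k_{t+1,t+1}$ is a.s. bounded by (3). One more extraction makes this vector and the $u^k_{i,t+1}$ converge, and defines $\kappa_{t+1}$.

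By (3) and (4), $\mathrm E[C_t]\le v$ and all $M_{s,t}$ are integrable.

*Step 2: the pointwise constraints.* On $\{\tau_i=s\}$, put $\bar\xi_i:=u_{is}$ and $\bar z_i:=(M_{s,s})_i/p_{is}$. These vectors are $\mathcal G_i$-measurable. Fix $\omega$ outside a null set. By (2), $(\xi_i^k,z_i^k)\to(\bar\xi_i,\bar z_i)$ along $\kappa_t$ for each of the finitely many $i$ with $\tau_i(\omega)\le t$. Hence there are integers $J_t(\omega)\ge t$ such that

$$
j_t\ge J_t(\omega)\text{ for all }t\quad\Longrightarrow\quad y^{\kappa_t(j_t)}(\omega)\to\bar y(\omega)\text{ componentwise as }t\to\infty.\tag{5}
$$

The variables $c_t:=\liminf_j c^{\kappa_t(j)}$ increase to a limit $c_\infty$. The ordinary conditional Fatou lemma gives $\mathrm E[c_t\mid\mathcal H_t]\le C_t$, so $\mathrm E[c_\infty]\le v$. We can therefore choose the $j_t$ in (5) so that $c^{\kappa_t(j_t)}(\omega)\to c_\infty(\omega)<\infty$. By (A2), every $\bar\xi_i(\omega)$ is finite. By (A1), $\bar y(\omega)\in\mathcal F(\omega)$ and $f(\bar y(\omega),\omega)\le c_\infty(\omega)$. Thus $\mathrm E[f(\bar y)]\le v$, and each $g_i(\bar y)$ is integrable by (A3).

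*Step 3: the conditional expectations.* Fix $s$, and define $\bar\psi_s$ from $\bar y$ as $\psi^k_s$ was defined from $y^k$. By (5) and the continuity of the $g_i$,

$$
\Delta_t:=\limsup_j|\psi_s^{\kappa_t(j)}-\bar\psi_s|\to0\quad\text{a.s. as }t\to\infty.
$$

Put $\gamma:=\gamma_{s,\varepsilon}+|\bar\psi_s|$. From (3) we get $|\psi_s^k-\bar\psi_s|\le\min\{|\psi_s^k-\bar\psi_s|,\gamma\}+\varepsilon c^k$. Conditioning on $\mathcal H_t$, $t\ge s$, and passing to the limit along $\kappa_t$ with the reverse Fatou lemma, we obtain

$$
|M_{s,t}-\mathrm E[\bar\psi_s\mid\mathcal H_t]|\le\mathrm E[\min\{\Delta_t,\gamma\}\mid\mathcal H_t]+\varepsilon C_t.
$$

By (4), it follows that

$$
\mathrm E\,\big|M_{s,s}-\mathrm E[\bar\psi_s\mid\mathcal H_s]\big|\le\mathrm E[\min\{\Delta_t,\gamma\}]+\varepsilon v.
$$

Letting $t\to\infty$ and then $\varepsilon\to0$ gives $M_{s,s}=\mathrm E[\bar\psi_s\mid\mathcal H_s]$. By (2), $\bar z_i=\mathrm E[g_i(\bar y)\mid\mathcal G_i]$ for all $i$. □

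## 3 Existence of solutions

We add a feasibility and coercivity assumption.

**(A4)** The problem has a feasible point. For each $r\in\mathbb R$, the $x$-components of the feasible points with objective value at most $r$ form a bounded set.

The converse uses only a narrow class of problems. We call $(\mathrm{SMPEC}-\mathcal G)$ *elementary* if:

- there are no variables $x$ and no upper-level constraints;
- $\mathcal Y_i=[-1,1]^3$ and $T_i=z_i$ for all $i$;
- on $\prod_i\mathcal Y_i$, each $g_i$ is affine in $\xi$ and $f$ is quadratic in $\xi$, and neither depends on $z$;
- the coefficients of each of these functions are measurable in $\omega$, and the sum of their absolute values is bounded by a constant.

Values outside $\prod_i\mathcal Y_i$ play no role and may be set to zero.

**Theorem 3.1 (Existence of solutions).** *For an information structure $\mathcal G$, consider the following statements:*

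*(a) $\mathcal G$ is chronological;*

*(b) every problem $(\mathrm{SMPEC}-\mathcal G)$ satisfying (A1)–(A4) has an optimal solution;*

*(c) every feasible elementary problem $(\mathrm{SMPEC}-\mathcal G)$ has an optimal solution.*

*Then (a) implies (b), and (b) implies (c). If each $\mathcal G_i$ is countably generated up to null sets, the three statements are equivalent.*

*Proof.* Assume (a) and (A1)–(A4). If the optimal value is $+\infty$, every feasible point is optimal. Otherwise it is finite by (A2), and (A4) yields a minimizing sequence whose $x$-components converge. Proposition 2.1 then gives an optimal solution, which proves (b).

In an elementary problem, $\mathcal F(\omega)$ is closed because normal cone mappings have closed graphs. On this set the $\xi_i$ are bounded, and $f$ and the $g_i$ are bounded and continuous. So a feasible elementary problem satisfies (A1)–(A4), and (b) implies (c).

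The remaining implication is proved in Section 4. □

**Remark 3.1.** Let $\mathcal X$ be the set of upper-level feasible $x$ in Ref. 2. In the preprint of that paper, local boundedness (assumption 4 of its Theorem 3.1) is stated at points of $\mathcal X$ but is used at a limit of such points. It has to be read as holding at every point of $\operatorname{cl}\mathcal X$. Otherwise $\mathcal Z=\{(x,\xi)\mid x\xi=1,\ 0\le x\le1\}$, $\mathcal S\equiv\mathbb R$, $f=|x|$ is a counterexample.

With this reading, that theorem follows from the case $I=\{1\}$, $\mathcal G_1=\mathfrak S$, $d_1=0$ of ours. Replace $\mathcal Z(\omega)$ by the closure of $\mathcal Z(\omega)\cap(\mathcal X\times\mathbb R^{m_1})$, which leaves the feasible points unchanged. Its assumptions 2 and 3 give (A1). Assumptions 3 and 4, with a finite covering argument, give (A2). Assumptions 1, 3 and 5, with a measurable selection, give (A4).

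Existence can fail for very simple information. The next example adapts the classical failure of Lyapunov's convexity theorem in infinite dimensions (Ref. 16, Chapter IX).

**Example 3.1.** Let $\omega=(l,u)$, where $l$ takes each positive integer value with positive probability and $u$ is independent of $l$ and uniform on $[0,1]$. Let $\mathcal G_1=\sigma(l)$ and $\mathcal G_2=\sigma(u)$, and let $(r_l)$ enumerate the rationals in $[0,1]$. Take $\mathcal Y_i=[-1,1]$, $T_i=z_i$ and

$$
g_1=\xi_1-\xi_21_{\{u\le r_l\}},\qquad g_2=0,\qquad f=\xi_1^2+1-\xi_2^2.
$$

The equilibria consist of an arbitrary $\xi_2$ together with $\xi_1(l)=\int_0^{r_l}\xi_2\,du$. The Rademacher functions show that the infimum is $0$. Attaining it would require both $|\xi_2|=1$ and $\xi_2=0$ almost everywhere.

## 4 Necessity of a chronological structure

Throughout this section the $\mathcal G_i$ are countably generated up to null sets, and statement (c) holds. We regard the possible observations of the followers as the vertices of a graph, and arrange them in a forest in which adjacent vertices lie on a common branch. This is a measure-theoretic counterpart of the normal spanning trees of infinite graph theory (Refs. 17, 18), which suggested the final construction.

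Choose random variables $\vartheta_i:\Omega\to[0,1]$ generating the $\mathcal G_i$. Put $\Theta:=I\times[0,1]$ and $\theta_i:=(i,\vartheta_i)$. Fix numbers $q_i>0$ with sum $1$, and define

$$
\mu:=\sum_{i,j}q_iq_j\operatorname{law}(\theta_i,\theta_j).
$$

This is a symmetric probability measure on $\Theta^2$. We denote its marginal by $\nu$ and the two coordinates by $X,X'$. All sets and functions on $\Theta$, $\Theta^2$ and $[0,1]$ are Borel, and identities hold almost everywhere. Families of $\mathcal G_i$-measurable variables $a_i$ correspond to functions $a$ on $\Theta$ through $a_i=a(\theta_i)$. A *sign function* is a function with values in $\{-1,1\}$.

An *edge set* is a symmetric set $D\subset\Theta^2$. A function $h$ on $\Theta$ is *$D$-invariant* if $h(X)=h(X')$ on $D$, and a set is $D$-invariant if its indicator is. The invariant sets form a σ-algebra. Since $L^1(\nu)$ is separable, this σ-algebra is generated up to null sets by one function $\pi_D:\Theta\to[0,1]$. Thus the $D$-invariant functions are exactly the functions of $\pi_D$. If $D\subset D'$, then $\pi_{D'}$ is a function of $\pi_D$. We take $\pi_\emptyset$ to be a Borel isomorphism.

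We call $D$ *rooted* if every nonnull $D$-invariant set has a nonnull subset on which $\theta$ is a function of $\pi_D$, that is, on which $\theta=\varphi(\pi_D(\theta))$ for some $\varphi$. The empty edge set is rooted.

For $w:\Theta^2\to[0,1]$ and bounded $a,h$, define

$$
K_wa(\theta):=\mathrm E_\mu[w\,a(X')\mid X=\theta],\qquad L_Dh(\theta):=\mathrm E_\mu[1_D\,(h(X)-h(X'))\mid X=\theta].
$$

If $A$ is $D$-invariant, the function $1_D1_A(X)(h(X)-h(X'))$ is antisymmetric and so has integral zero. Therefore

$$
\mathrm E_\nu[L_Dh\mid\pi_D]=0.\tag{6}
$$

Statement (c) is used only through the next lemma.

**Lemma 4.1 (Exact solutions).** *Let $D,D'$ be edge sets, let $w:\Theta^2\to[0,1]$, and let $e$ be a sign function on $\Theta^2$. Suppose that sign functions $a^k$ and functions $|h^k|\le1$ on $\Theta$ satisfy, in measure,*

$$
a^k(X)a^k(X')\to e\ \text{ on }D,\qquad K_wa^k-L_{D'}h^k\to0.
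$$

*Then there are a sign function $a$ and a function $|h|\le1$ with $a(X)a(X')=e$ on $D$ and $K_wa=L_{D'}h$.*

*Proof.* Write $\xi_i=(a_i,h_i,b_i)$, and consider the elementary problem with

$$
g_i=\Big(0,\ 0,\ b_i-\tfrac13\sum_jq_j\big[w(\theta_i,\theta_j)a_j-1_{D'}(\theta_i,\theta_j)(h_i-h_j)\big]\Big),
$$

$$
f=\sum_iq_i(1-a_i^2+b_i^2)+\sum_{i,j}q_iq_j1_D(\theta_i,\theta_j)\big(1-e(\theta_i,\theta_j)a_ia_j\big).
$$

The variational inequality says that $\xi_i$ is the projection of $\xi_i-z_i$ onto the cube. It therefore leaves $a$ and $h$ free in $[-1,1]$, and it imposes $b=(K_wa-L_{D'}h)/3$, which lies in $[-1,1]$. So the problem is feasible, and its objective is

$$
\int(1-a^2+b^2)\,d\nu+\int_D\big(1-e\,a(X)a(X')\big)\,d\mu\ \ge\ 0.
$$

The given sequence shows that the infimum is $0$. An optimal solution, which exists by (c), has the required properties. □

Let $V,W$ be random elements of standard Borel spaces. We say that $V$ is *diffuse over $W$ on* an event $\Gamma$ if $\Gamma\cap\{V=\varphi(W)\}$ is null for every Borel $\varphi$. The property passes from $V$ to any random element of which $V$ is a function.

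**Lemma 4.2 (Oscillating signs).** *If $V$ is diffuse over $W$ on $\Gamma$ and $0\le w\le1_\Gamma$, then there are sign functions $\alpha^k$ with $\mathrm E[w\,\alpha^k(V)\mid W]\to0$ in $L^2$.*

*Proof.* We may assume that $V$ takes values in $[0,1]$. Let $Q(W,\cdot)$ be a regular version of the conditional probability of $\Gamma\cap\{V\in\cdot\}$ given $W$. It is a.s. atomless, because a Borel selection of an atom would contradict diffuseness. Assign independent symmetric signs to the dyadic intervals $J$ of generation $k$. The average, over these signs, of the squared $L^2$ norm in question is

$$
\mathrm E\sum_J\mathrm E[w1_J(V)\mid W]^2\le\mathrm E\max_JQ(W,J),
$$

and the right side tends to $0$. For each $k$, choose signs that do at least as well as the average. □

**Lemma 4.3 (Bounded potentials).** *Let $D$ be rooted. There is a function $\beta:\Theta\to(0,1]$ with the following property. If $|u^k|\le\beta$ and $\mathrm E_\nu[u^k\mid\pi_D]\to0$ in measure, then $u^k-L_Dh^k\to0$ in measure for some functions $|h^k|\le1$.*

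*Proof.* Write $\pi=\pi_D$. Take a maximal disjoint family of nonnull invariant sets, on each of which $\nu(\theta=\varphi(\pi)\mid\pi)>0$ for some $\varphi$. The family is countable, and it covers $\Theta$ because $D$ is rooted. Gluing these functions gives one $\varphi$ such that $R:=\{\theta=\varphi(\pi(\theta))\}$ satisfies $\nu(R\mid\pi)>0$ almost everywhere.

The operator $Qh:=1_{R^c}(h-L_Dh)$ is positive, and $Q1=1_{R^c}$. Induction on the partial sums gives $\sum_{n\ge0}Q^n1_R\le1$. Put $\beta:=\sum_{n\ge0}2^{-n-1}Q^n1_R$. Then

$$
2\beta=1_R+Q\beta,\qquad\sum_{n\ge0}Q^n\beta\le1.
$$

The set $A:=\{\beta=0\}$ misses $R$, and on $A$ we have $0=Q\beta(\theta)\ge\mathrm E_\mu[1_D\beta(X')\mid X=\theta]$. Hence $\mu(D\cap(A\times A^c))=0$, and $A$ is invariant by symmetry. An invariant set that misses $R$ is null, so $\beta>0$.

Set $h^k:=\sum_{n\ge0}Q^nu^k$. Then $|h^k|\le1$ and $h^k=u^k+Qh^k$, so $u^k-L_Dh^k$ vanishes outside $R$. On $R$ it agrees with a function of $\pi$. By (6),

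$$
u^k-L_Dh^k=1_R\,\mathrm E_\nu[u^k\mid\pi]\big/\nu(R\mid\pi),
$$

which tends to $0$ in measure. □

The next lemma excludes a general form of Example 3.1.

**Lemma 4.4 (Finitely many neighbors).** *Let $D,D'$ be edge sets with $D'$ rooted. Suppose that $V:=\pi_D(X')$ is diffuse over $W:=\pi_{D'}(X)$ on $\Gamma\subset\Theta^2$. Let $\Lambda_1,\Lambda_2,\dots$ be disjoint $D'$-invariant sets. Then, almost surely, $\mu(\Gamma\cap\{X\in\Lambda_l\}\mid V)>0$ for only finitely many $l$.*

*Proof.* Suppose that infinitely many of these variables are positive on an event of probability $\epsilon>0$. Split the indices into consecutive finite blocks, so long that the part of this event on which block $l$ has no positive term has probability less than $2^{-l-1}\epsilon$. After merging the sets within each block, we may assume that all the variables are positive on a common nonnull event.

Let $\beta$ be given by Lemma 4.3 for $D'$. The variables

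$$
p_l(V):=\mathrm E_\mu[\beta(X)1_\Gamma1_{\Lambda_l}(X)\mid V]
$$

are positive on the same event. Discarding sets of sufficiently small total probability, we find $J\subset[0,1]$ with $\mu(V\in J)>0$ and constants $c_l>0$ such that $p_l\ge c_l$ on $J$. Let $(r_l)$ enumerate the rationals in $[0,1]$, put $J_l:=J\cap[0,r_l]$, and define

$$
w:=\beta(X)1_\Gamma\sum_l1_{\Lambda_l}(X)1_{J_l}(V)\frac{c_l}{p_l(V)}.
$$

Then $0\le w\le\beta(X)1_\Gamma$. Lemma 4.2 gives $D$-invariant sign functions $a^k=\alpha^k(\pi_D)$ with $\mathrm E_\nu[K_wa^k\mid\pi_{D'}]\to0$. Since $|K_wa^k|\le\beta$, Lemma 4.3 gives $|h^k|\le1$ with $K_wa^k-L_{D'}h^k\to0$. Lemma 4.1, with $e=1$, now yields a sign function $a=\alpha(\pi_D)$ and a function $h$ with $K_wa=L_{D'}h$.

Integrating this equation over $\Lambda_l$ and using (6), we get

$$
0=\mathrm E_\mu[1_{\Lambda_l}(X)\,w\,\alpha(V)]=c_l\,\mathrm E_\mu[1_{J_l}(V)\alpha(V)]\quad\text{for all }l.
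$$

Hence $1_J(V)\alpha(V)=0$ a.s., which is impossible. □

The next proof adapts the link, known in ergodic theory, between closedness of the coboundaries and the absence of almost invariant sets (cf. Ref. 19).

**Lemma 4.5 (Increasing unions).** *If rooted edge sets $D_n$ increase to $D$, then $D$ is rooted.*

*Proof.* Write $\pi=\pi_D$, and let $A$ be a nonnull $D$-invariant set. Suppose that $A\cap\{\pi_{D_n}=\varphi(\pi)\}$ is nonnull for some $n$ and $\varphi$. This set is $D_n$-invariant, so it has a nonnull subset on which $\theta$ is a function of $\pi_{D_n}$, and hence of $\pi$.

It remains to exclude the case in which every $\pi_{D_n}$ is diffuse over $\pi$ on $A$. In that case Lemma 4.2 gives $D_n$-invariant sign functions $a_n$ with $\mathrm E_\nu[1_Aa_n\mid\pi]\to0$ in $L^2$.

Modulo null sets, the sign functions on $\Theta$ form a Polish group under multiplication and convergence in measure, and so do those on $D$. The mapping $\delta a:=a(X)a(X')|_D$ is a continuous homomorphism whose kernel consists of the $D$-invariant sign functions. Its range is closed, by Lemma 4.1 with $w=0$ and $D'=\emptyset$. A continuous surjective homomorphism between Polish groups is open (Ref. 20, Section 1.2), so $\delta$ is open onto its range.

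Since $\delta a_n=1$ on $D_n$, we have $\delta a_n\to1$. By openness there are sign functions $a_n'\to1$ with $\delta a'_n=\delta a_n$. Then $a_na_n'$ is a function of $\pi$, and

$$
\int_Aa_n'\,d\nu=\int a_na_n'\,\mathrm E_\nu[1_Aa_n\mid\pi]\,d\nu\to0.
$$

But the left side tends to $\nu(A)>0$. □

**Proposition 4.1 (Existence of roots).** *Under the assumptions of this section, every edge set $D^*$ is rooted.*

*Proof.* Starting from $\emptyset$, choose an increasing sequence of rooted subsets of $D^*$, where the $n$th has measure within $1/n$ of the supremum available at that step. By Lemma 4.5 the union $D$ is rooted. Up to null sets, it is a maximal rooted subset of $D^*$.

Put $\pi=\pi_D$, $W=\pi(X)$, $V=\pi(X')$ and $\Gamma=D^*\cap\{V\ne W\}$. If $\mu(\Gamma)=0$, then $D$ and $D^*$ have the same invariant functions and we are done. Suppose that $\mu(\Gamma)>0$.

We first show that $V$ is diffuse over $W$ on $\Gamma$. Otherwise there are a function $\varphi$ and disjoint intervals $J,J'$ such that

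$$
\Gamma':=\Gamma\cap\{V=\varphi(W),\ W\in J,\ V\in J'\}
$$

is nonnull. Let $D_1\subset D^*$ be the union of $D$, $\Gamma'$ and the reflection of $\Gamma'$. Since $V=W$ on $D$, we have $\mu(D_1)>\mu(D)$. Put $J_0:=\{v\in J\mid\mu(\Gamma'\mid W=v)>0\}$. The function $\rho$, equal to $\varphi(\pi)$ on $\{\pi\in J_0\}$ and to $\pi$ elsewhere, is $D_1$-invariant.

Let $A$ be a nonnull $D_1$-invariant set, and put $A':=A\cap\{\pi\notin J_0\}$. If $A'$ were null, then $\Gamma'\cap\{X\in A\}$ would be nonnull, because $1_A$ is a function of $\pi$. On that event $X'\in A$ and $\pi(X')\in J'$, so $X'\in A'$, a contradiction. Thus $A'$ is nonnull and $D$-invariant. It has a nonnull subset on which $\theta$ is a function of $\pi$. There $\pi=\rho$, and $\rho$ is a function of $\pi_{D_1}$. Hence $D_1$ is rooted, contrary to maximality.

So $V$ is diffuse over $W$ on $\Gamma$, and by symmetry $W$ is diffuse over $V$ on $\Gamma$. For a $D$-invariant set $\Lambda$, put $p(\Lambda):=\mu(\Gamma\cap\{X\in\Lambda\}\mid V)$. Apply Lemma 4.2 with $V$ and $W$ interchanged and $w=1_\Gamma1_\Lambda(X)$. It splits $\Lambda$ into two $D$-invariant sets whose values of $p$ are both arbitrarily close to $p(\Lambda)/2$ in $L^2$. In particular, both are positive on $\{p(\Lambda)>0\}$ outside an event of arbitrarily small probability.

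Start with $\Lambda=\Theta$. Repeatedly set one part aside and split the other, keeping the sum of the exceptional probabilities below $\mu(p(\Theta)>0)$. This gives disjoint $D$-invariant sets $\Lambda_l$ such that all $p(\Lambda_l)$ are positive on a common nonnull event. That contradicts Lemma 4.4 with $D'=D$. □

*Proof that (c) implies (a) in Theorem 3.1.*

*Step 1: layers.* Put $U_0:=\Theta$. Given $U_n$, let $\pi_n:=\pi_{U_n\times U_n}$. Choose a maximal disjoint family of nonnull subsets of $U_n$, on each of which $\theta$ is a function of $\pi_n$. Split its members according to the first coordinate $i$ of $\theta$, and insert empty sets as needed. We obtain disjoint sets $B_{n,l}$, $l\ge1$, and functions $\varphi_{n,l}$ such that

$$
\theta=\varphi_{n,l}(\pi_n(\theta))\quad\text{and}\quad i\le l\qquad\text{for }\theta=(i,\vartheta)\in B_{n,l}.\tag{7}
$$

Put $B_n:=\bigcup_lB_{n,l}$ and $U_{n+1}:=U_n\setminus B_n$. Then $\pi_n$ is a function of $\pi_{n+1}$. By maximality,

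$$
\theta\text{ is diffuse over }\pi_n\text{ on }U_{n+1}.\tag{8}
$$

It follows that $\pi_{n+1}$ is diffuse over $\pi_n$ on $U_{n+1}$. Indeed, any set $U_{n+1}\cap\{\pi_{n+1}=\varphi(\pi_n)\}$ is invariant for $U_{n+1}\times U_{n+1}$. If it were nonnull, Proposition 4.1 would give a nonnull subset on which $\theta$ is a function of $\pi_{n+1}$, and hence of $\pi_n$. This contradicts (8).

On $B_{n,l}\times U_{n+1}$ we have $\pi_n(X)=\pi_n(X')$, and thus $X=\varphi_{n,l}(\pi_n(X'))$. Therefore

$$
\pi_{n+1}(X')\text{ is diffuse over }X\text{ on }B_n\times U_{n+1}.\tag{9}
$$

Apply Lemma 4.4 with $D=U_{n+1}\times U_{n+1}$, $D'=\emptyset$ and $\Lambda_l=B_{n,l}$. Taking the largest index with positive conditional probability, or $1$ if there is none, we obtain $\lambda_n:\Theta\to\{1,2,\dots\}$, a function of $\pi_{n+1}$, such that

$$
\lambda_n(X')\ge l\quad\text{on }B_{n,l}\times U_{n+1}.\tag{10}
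$$

*Step 2: the layers cover $\Theta$.* Let $U:=\bigcap_nU_n$, and suppose that $\nu(U)>0$. Every $\pi_n$ is a function of $\pi_{U\times U}$. So, by (9), $\pi_{U\times U}(X')$ is diffuse over $X$ on $U^c\times U$. Apply Lemma 4.4 with $D=U\times U$, $D'=\emptyset$ and the disjoint sets $B_0,B_1,\dots$. It gives an index $n$ and a nonnull $(U\times U)$-invariant set $A\subset U$ with $\mu(B_r\times A)=0$ for all $r\ge n$.

Invariance also gives $\mu((U\setminus A)\times A)=0$. Hence $\mu((U_n\setminus A)\times A)=0$, and $A$ is invariant for $U_n\times U_n$. By Proposition 4.1, $\theta$ is a function of $\pi_n$ on a nonnull subset of $A\subset U_{n+1}$. This contradicts (8), so $\nu(U)=0$.

*Step 3: the filtration.* To $\theta\in B_{n,l}$ assign the finite word

$$
\mathsf w(\theta):=(0,\pi_0(\theta))^{\lambda_0(\theta)}\cdots(n-1,\pi_{n-1}(\theta))^{\lambda_{n-1}(\theta)}\,(n,\pi_n(\theta))^{l}.
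$$

Its letters are pairs, and the exponents denote repetition. The last block reveals $n$, $l$ and $\pi_n(\theta)$. By (7), $\theta$ is a Borel function of $\mathsf w(\theta)$.

Almost surely, one of $\mathsf w(X)$ and $\mathsf w(X')$ is an initial segment of the other. By symmetry, it suffices to check this when $X\in B_{n,l}$ and $X'\in U_n$. Then $\pi_r(X)=\pi_r(X')$ for $r\le n$, and so $\lambda_r(X)=\lambda_r(X')$ for $r<n$. The two words thus agree before block $n$ and use the same letter in that block. If $X'\in B_n$, both words end with this block. If $X'\in U_{n+1}$, this block of $\mathsf w(X')$ has length at least $l$, by (10).

The law of each pair $(\theta_i,\theta_j)$ is absolutely continuous with respect to $\mu$. Hence, for almost every $\omega$, all the words $\mathsf w(\theta_i(\omega))$ are initial segments of one sequence $\eta_1(\omega),\eta_2(\omega),\dots$. We take $\eta_t$ to be the $t$th letter of any of these words that is long enough, and a fixed extra letter if there is none.

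Let $\mathcal H_t:=\sigma(\eta_1,\dots,\eta_t)$, and let $\tau_i$ be the length of $\mathsf w(\theta_i)$. Then $\tau_i\ge i$ by (7), and up to null sets

$$
\mathcal H_{\tau_i}=\sigma(\mathsf w(\theta_i))=\sigma(\theta_i)=\mathcal G_i.\qquad\square
$$

## 5 Application to stochastic Stackelberg games

Let a leader choose $x$ in a compact set $\mathcal X$, and let follower $i$ choose a $\mathcal G_i$-measurable action in a fixed compact convex set $\mathcal Y_i$. If $g_i$ is the gradient of that follower's cost with respect to $\xi_i$, the first-order equilibrium conditions lead to the problem

$$
\begin{aligned}
\min\ &\mathrm E[f(x,\xi(\omega),\omega)]\\
\text{s.t. }&\begin{cases}x\in\mathcal X,\quad(x,\xi(\omega))\in\mathcal Z(\omega),&\text{P-a.s.},\\
-\mathrm E[g_i(x,\xi(\cdot),\cdot)\mid\mathcal G_i]\in N_{\mathcal Y_i}(\xi_i),&\text{P-a.s.},\ i\in I.\end{cases}
\end{aligned}\qquad(\mathcal L)
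$$

We call $(\mathcal L)$ *regular* if it is feasible, the sets $\mathcal Z(\omega)$ are closed, and the following hold on $\mathcal X\times\prod_i\mathcal Y_i$:

- $f$ is jointly measurable, lower semicontinuous in $(x,\xi)$ and bounded below by an integrable function;
- each $g_i$ is a Carathéodory mapping whose norm is bounded by an integrable function.

The $g_i$ need not be gradients, and no monotonicity is assumed.

**Proposition 5.1.** *(i) Let $\mathcal K_1\subset\mathcal K_2\subset\cdots$ be a finite or infinite sequence of σ-algebras. Let $\mathcal G_i=\mathcal K_i\vee\sigma(\zeta_i)$, where each private signal $\zeta_i$ takes finitely many values. Then every regular problem $(\mathcal L)$ has an optimal solution.*

*(ii) Let $I$ be finite, let $\zeta$ be a standard Gaussian vector, and let $\mathcal G_i=\sigma(A_i\zeta)$ for matrices $A_i$. Then every regular problem $(\mathcal L)$ has an optimal solution if and only if the subspaces $\ker A_i$ are totally ordered by inclusion.*

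*Proof.* Regular problems satisfy (A1)–(A4) with $T_i=z_i$, and they include the feasible elementary problems. By Theorem 3.1 it suffices to decide whether $\mathcal G$ is chronological.

(i) Suppose that $\zeta_i$ takes values in $\{1,\dots,k_i\}$, and put $n_0=0$ and $n_i=k_1+\dots+k_i$. Let $\mathcal H_t=\mathcal K_i$ for $n_{i-1}<t\le n_i$, and continue the filtration as a constant if $I$ is finite. Then $\tau_i:=n_{i-1}+\zeta_i\ge i$ and $\mathcal H_{\tau_i}=\mathcal G_i$.

(ii) If the kernels are totally ordered, the $\mathcal G_i$ are nested, and hence chronological. Suppose instead that $\ker A_i$ and $\ker A_j$ are incomparable. Then each of $A_i\zeta$ and $A_j\zeta$ has an atomless conditional law given the other. If $\mathcal G$ were chronological, some event $\{\tau_i=s,\tau_j=t\}$ would be nonnull, say with $s\le t$. On this event $A_i\zeta$ agrees with an $\mathcal H_s$-measurable vector, and hence with a $\mathcal G_j$-measurable one. This contradicts atomlessness. □

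Example 3.1 shows that the signals in (i) cannot be allowed countably many values, even with two followers. It corresponds to a trivial $\mathcal K_1$, $\zeta_1=l$, $\mathcal K_2=\sigma(u)$ and a constant $\zeta_2$.

## 6 Concluding remarks

Theorem 3.1 concerns existence for a whole class of problems. A particular problem may have a solution on a structure that is not chronological, for instance because it is convex. Countable generation is used only in the converse. It holds automatically, up to null sets, when the underlying space is a completed standard Borel probability space.

Two questions are not addressed here. Feasibility is an assumption, as it is in Ref. 2, so we do not characterize the structures on which the lower-level problem is always solvable. Also, the σ-algebras $\mathcal G_i$ are fixed in advance. If the followers' observations depend on the decisions, the filtration in Proposition 2.1 changes along a minimizing sequence, and a different argument is needed.
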